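# How Deep Must Flock Be? Tight Depth Bounds for Universality with Lipschitz Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Flock is a knowledge graph foundation model that repeatedly samples random walks, processes their anonymized records, and pools the results by a softmax consensus. Its universality proof uses one round and a walk that traverses every fact. We determine how many rounds shorter walks require when the processors have a bounded Lipschitz constant. Consider connected, loopless knowledge graphs with at most $n$ entities and $m$ relations, for fixed $m\ge3$. Let every round use the same number of walks, each of length $n^\alpha$. The least depth at which Flock is universal is $\Theta(\sqrt{\log n})$ for $\alpha<1$, $\Theta(\log\log n)$ for $1<\alpha<3$, and $1$ for $\alpha>3$. Width, walk count and ensemble size are unrestricted throughout. With unweighted consensus, the depth is $\Theta(\log n)$ for every $\alpha<3$. With random bits injected into the initial states, depth $O(\log\log n)$ always suffices. For short walks, sampling noise is therefore a provably slower way to break symmetry than injected noise.

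## 1 Introduction

A knowledge graph foundation model predicts links in knowledge graphs (KGs) whose entities and relations it has never seen. Flock (Kim et al., 2026) does this with random walks. Anonymization makes its predictions invariant in distribution, while sampling lets it separate relations with identical structural roles. Its main guarantee is that it approximates every link-invariant function on KGs of bounded size.

**Problem statement.** That guarantee is proved with a single walk that covers the whole KG. The implemented model instead runs six rounds of walks of length 128. Can a few rounds replace a covering walk? The answer depends on how strongly one round may amplify a small difference, because an unrestricted processor can turn an arbitrarily small sampling fluctuation into an identifier. We therefore treat the Lipschitz constant $L$ of a round as a resource. *For given walk length and $L$, how many rounds does universality take?*

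**Approach.** Figure 1 shows the first obstruction. In both KGs the relations $r_1$ and $r_2$ are isomorphic, and no walk contains two of the four marked facts. Only sampling fluctuations can separate the KGs, and these shrink as walks are added. Yet a universal model needs many walks, because it must also inspect the attached clique. It is thus forced to amplify a polynomially small signal.

```
G_same:   t <-r1- ... <-r1- ...  h  ... -r2-> ... -r2-> t'
G_diff:   t <-r2- ... <-r1- ...  h  ... -r2-> ... -r1-> t'
```
*Figure 1. Dots stand for long paths of a third relation. In both KGs, one more path joins $h$ to a large clique.*

Longer walks carry enough entropy to avoid this conflict. They meet a second obstruction, which lasts until the length is nearly cubic: the few walks that see a remote fact are outnumbered in the consensus.

**Key findings and contributions.** The following hold for connected, loopless KGs with at most $m$ relations, where $m\ge3$ and $L\ge2$ are fixed and all rounds use the same walk count.

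- We determine the order of the optimal depth for every walk length $n^\alpha$ with $\alpha\notin\{1,3\}$. In particular, the threshold for universality at constant depth is $\alpha=3$.
- We separate softmax consensus from averaging. Softmax reduces the depth from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$ for $\alpha<1$, and to $\Theta(\log\log n)$ for $1<\alpha<3$.
- We separate the two sources of randomness. For $0<\alpha<1$, injected bits reduce the depth from $\Theta(\sqrt{\log n})$ to $\Theta(\log\log n)$.

Theorem 4.1 also gives the dependence on $L$. Complete proofs are in Appendix A.

## 2 Related work

**Learning on random walks.** Micali and Zhu (2016) reconstruct neighborhoods from distributions of anonymous walks. Kim et al. (2025) obtain universality from covering walks, and Kim et al. (2026) extend the argument to KGs. The latter prove an exponential cover-time bound for their sampler and suggest a cubic one. For the related Wander architecture, Tichelman et al. (2026) prove that two layers and walks of length $n$ suffice, given enough walks and capacity. Our lower bound shows that no such constant-depth result holds for Flock with bounded $L$, even at length $n^{3-\varepsilon}$.

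**Depth and sensitivity.** Loukas (2020) derives depth–width trade-offs for message passing from communication bounds, which weaken as width grows. Our arguments are closer to the sensitivity analyses of Hahn (2020) and Di Giovanni et al. (2023). Veličković et al. (2025) show that softmax with bounded logits disperses, and Chiang and Cholak (2022) counter dilution by scaling logits logarithmically. We use both ideas in the $\log\log n$ regime. The new difficulty there is that the model chooses how many walks to draw and can relay information between rounds. Kim et al. (2021) show that self-attention is not Lipschitz on unbounded inputs. A similar growth of sensitivity with the size of the states underlies our $\sqrt{\log n}$ rate.

**Randomized symmetry breaking.** Random initial features increase the power of message passing (Abboud et al., 2021; Sato et al., 2021). Nerem et al. (2026) study such networks across graph sizes under bounded weights. Figure 1 stretches the idea of the Petals benchmark of Kim et al. (2026), and its analysis includes an indistinguishability argument in the tradition of Angluin (1980). We know of no earlier matching depth bounds for random-walk models with Lipschitz processors.

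## 3 Preliminary

**Knowledge graphs.** A KG is $G=(V,E,R)$ with facts $E\subseteq V\times R\times V$. Its *skeleton* is the simple undirected graph joining entities that share a fact. Degrees and connectivity refer to the skeleton, and an *arc* is an oriented skeleton edge. A *site* is an entity or a relation.

Let $\mathbb C_{n,m}$ be the class of connected, loopless KGs with $2\le|V|\le n$ and $|R|\le m$ in which every relation occurs. A function $\varphi(G)(h,r,t)\in[0,1]$ is *link invariant* if it is unchanged by renaming entities and relations.

**Random walks.** Given a query $(h,r,?)$, each round draws $3N$ fresh independent walks of length $\ell$:

- $N$ *query walks* start at $h$.
- $N$ *entity walks* start at a uniform entity.
- $N$ *relation walks* first traverse a uniform fact of a uniform relation, in a uniform direction.

Every other step moves to a uniform neighbor, excluding the previous entity unless it is the only neighbor. It then uses a uniform fact between the two entities. This is the sampler of Kim et al. (2026, §4.1). The uniform direction is our convention, reflecting their addition of inverse facts.

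The *record* of a walk names entities and relations in order of discovery. It also shows the direction of each fact and flags $h$ and $r$. An *occurrence* of a site is a position of a sampled walk at which that site appears.

**Updates.** Each site $s$ has a state $x^{(i)}(s)\in\mathbb R^d$. All entities share one initial state, and so do all relations. In round $i$, a walk with record $z$ is processed by a map $f_{i,z}$ of the states along the walk. For each position $o$, this map returns a proposal $y_o\in\mathbb R^d$ and a confidence $a_o\in\mathbb R^d$. The update is

$$x^{(i)}(s)=x^{(i-1)}(s)+\frac{\sum_o e^{a_o}y_o}{\sum_o e^{a_o}},$$

computed coordinatewise over the occurrences of $s$. This includes every choice of consensus heads. Unvisited sites keep their states. After $I$ rounds, the score of $t$ is $X=\mathrm{head}(x^{(I)}(t),x^{(I)}(r))\in[0,1]$.

**Regularity.** All norms are maximum norms. A model is *$L$-regular* if the head and all maps $f_{i,z}$ are $L$-Lipschitz, and the initial states and the vectors $f_{i,z}(0)$ have norm at most $L$. The dependence on the record $z$ is unrestricted.

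Any fixed model with locally Lipschitz components is equivalent to an $L$-regular one for some $L$, since its reachable states lie in a bounded set that does not depend on the KG.

**Depth of universality.** Let $I_{\rm soft}(n,m,\ell,L)$ be the least $I$ with the following property. For every link-invariant $\varphi$, some $L$-regular model with at most $I$ rounds satisfies

$$\mathbb P\big(|\bar X-\varphi(G)(h,r,t)|<1/3\big)\ge2/3$$

for all $G\in\mathbb C_{n,m}$ and all links $(h,r,t)$. Here $\bar X$ averages $P$ independent passes. The width $d$ and the ensemble size $P$ are arbitrary. The walk count $N$ is the same in all rounds, but may be any function of $(|V|,|E|,|R|)$. This covers Flock's test-time adaptation.

Define $I_{\rm avg}$ in the same way with all confidences equal to zero. Define $I_{\rm noise}$ by keeping softmax consensus and appending independent fair bits to the initial state of every site.

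## 4 Theoretical analysis

Implicit constants may depend on $m$ and $\alpha$, but not on $L$, $d$, $N$ or $P$.

**Theorem 4.1.** *Fix $m\ge3$ and $\alpha>0$, and let $\ell=\lceil n^\alpha\rceil$. As $n\to\infty$, the following hold uniformly over $L\ge2$.*

| | $0<\alpha<1$ | $1<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| $I_{\rm soft}$ | $\Theta(1+\sqrt{\log_L n})$ | $\Theta(1+\log_L\log n)$ | $1$ |
| $I_{\rm avg}$ | $\Theta(1+\log_L n)$ | $\Theta(1+\log_L n)$ | $1$ |
| $I_{\rm noise}$ | $\Theta(1+\log_L\log n)$ | $\Theta(1+\log_L\log n)$ | $1$ |

*The bounds for $I_{\rm avg}$ and $I_{\rm noise}$ also hold at $\alpha=1$. The first-column bounds for $I_{\rm soft}$ and $I_{\rm avg}$ also hold for every constant $\ell\ge1$.*

Consequently, at a sufficiently large constant depth $I$, the least Lipschitz constant that makes Flock universal is $n^{\Theta(1/I^2)}$ for $\alpha<1$. It is $(\log n)^{\Theta(1/I)}$ for $1<\alpha<3$.

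A model with no rounds ignores the KG, so all three depths are at least 1. The theorem then follows from the next three propositions.

### 4.1 Lower bounds

**Proposition 4.2.** *Fix $m\ge3$ and $0<\alpha<1$. If $1\le\ell\le\lceil n^\alpha\rceil$, then $I_{\rm soft}=\Omega(\sqrt{\log_L n})$ and $I_{\rm avg}=\Omega(\log_L n)$.*

*Proof sketch.* Noticing one reversed fact in the clique of Figure 1 takes $N=\Omega(n^2/(\ell I))$ walks. The two arms are then sampled equally up to relative error $n^{-\Omega(1)}$. With exactly equal sampling, the two KGs receive identical states. States have size $L^{O(I)}$, and each softmax magnifies errors by a factor of that order. The total amplification is therefore $L^{O(I^2)}$.

**Proposition 4.3.** *Fix $m\ge1$ and $0<\alpha<3$, and let $\ell=\lceil n^\alpha\rceil$. Then $I_{\rm soft}$ and $I_{\rm noise}$ are $\Omega(\log_L\log n)$, and $I_{\rm avg}=\Omega(\log_L n)$.*

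*Proof sketch.* Attach a comb to a clique and reverse the fact at its far end. With few walks, this fact is never seen. With many walks, only an $O(j/J)$ fraction of the visits at distance $j$ belong to walks that reach distance $J$, over a polynomial range of distances. The influence of the reversed fact then stays below a multiple of $\sqrt j$, and we bound the growth of that multiple.

### 4.2 Upper bounds

**Proposition 4.4.** *Fix $m\ge1$ and $\alpha>0$, and let $L\ge2$ and $1\le\ell\le\lceil n^\alpha\rceil$.*

1. *$I_{\rm soft}=O(1+\sqrt{\log_L n})$, $I_{\rm avg}=O(1+\log_L n)$, and $I_{\rm noise}=O(1+\log_L\log n)$.*
2. *If $\alpha>1$ and $\ell=\lceil n^\alpha\rceil$, then $I_{\rm soft}=O(1+\log_L\log n)$.*
3. *If $\alpha>3$ and $\ell=\lceil n^\alpha\rceil$, then for large $n$ one round suffices in all three models.*

*In each case a single pass with $N\le n^7$ outputs $\varphi$ exactly, with probability $1-o(1)$.*

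*Proof sketch.* Ratios of visit counts give all sites distinct identifiers, separated by $n^{-O(1)}$. Spend $\sqrt{\log_L n}$ rounds building a constant $K=L^{\sqrt{\log_L n}}$. Softmax with proposals of size $K$ multiplies small gaps by $\Omega(K)$, so another $O(\sqrt{\log_L n})$ rounds turn the identifiers into bits. For superlinear walks, the records themselves serve as identifiers. Confidences of size $O(\log n)$ then let the relation states collect and broadcast the KG.

## 5 Conclusions

With Lipschitz processors, the walk length in Flock's universality theorem can be reduced to $n^{3+\varepsilon}$ at depth one, but not to $n^{3-\varepsilon}$ at any constant depth. Shorter walks work at the slowly growing depths of Theorem 4.1.

These are worst-case results about expressivity, and they make no prediction about training or benchmarks. The upper bounds use exact arithmetic, unrestricted width and arbitrarily complex Lipschitz maps. We leave open the transitions at $\alpha=1$ and $\alpha=3$, growing numbers of relations, and walk counts that change between rounds. The last could avoid the conflict behind Proposition 4.2.

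## A Proofs

Throughout, $n$ is large. Let $T$ be the transition matrix of the non-backtracking walk on arcs. It is doubly stochastic: an arc leaving a vertex of degree $\Delta\ge2$ has $\Delta-1$ predecessors of weight $1/(\Delta-1)$, and an arc leaving a leaf has one predecessor of weight 1.

Call a walk *stationary* if its first arc is uniform. The probability of a stationary walk depends only on the multiset of degrees at its interior positions. Its law is therefore invariant under reversal.

### A.1 Tools for the lower bounds

We may assume $1\le I\le\log_2n$, since larger depths already satisfy the claimed bounds. Induction gives $1+\|x^{(i)}(s)\|\le(L+1)^{i+1}$. All proposals and confidences are thus bounded in absolute value by

$$M=L^{4I}.$$

**Lemma A.1.** *Let $G,G'\in\mathbb C_{n,m}$ be non-isomorphic, and fix a link in each. Suppose a model approximates, in the sense of §3, the function that is 1 on KGs isomorphic to $G$ and 0 elsewhere. Then every coupling of single passes on $G$ and $G'$ satisfies $\mathbb E|X-X'|\ge1/9$.*

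*Proof.* Couple the ensembles pass by pass. With probability at least $1/3$, both $\bar X>2/3$ and $\bar X'<1/3$. Hence $1/9\le\mathbb E|\bar X-\bar X'|\le\mathbb E|X-X'|$. ∎

**Lemma A.2.** *Let $F(y,a)=\sum_oe^{a_o}y_o/\sum_oe^{a_o}$ for scalars $y_o,a_o$. Suppose $|y_o|,|y'_o|\le M$, and put $\xi_o=|y_o-y'_o|+2M|a_o-a'_o|$. Then*

$$|F(y,a)-F(y',a')|\le\max_o\xi_o.$$

*If also $|a_o|,|a'_o|\le M$, the difference is at most $e^{2M}$ times the mean of the $\xi_o$.*

*Proof.* Let $\pi_o$ be the softmax weights. The partial derivatives of $F$ in $y_o$ and $a_o$ are $\pi_o$ and $\pi_o(y_o-F)$. Integrate along the segment between the two arguments. The weights sum to 1, and under the extra assumption each is at most $e^{2M}$ times the uniform weight. ∎

### A.2 Short walks: proof of Proposition 4.2

**The KGs.** Take an entity $h$ and two directed paths of $2\ell+2$ facts leaving it, called *arms*. On each arm, mark facts number $\ell+1$ and $2\ell+2$. A third directed path, of $\ell+1$ facts, leads from $h$ to a clique on $c=\lfloor n/2\rfloor$ entities. Orient the clique as a transitive tournament. All unmarked facts have relation $r$.

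In $G_{\rm same}$, the marked facts have relations $(r_1,r_1)$ on the first arm and $(r_2,r_2)$ on the second. In $G_{\rm diff}$, they have $(r_1,r_2)$ and $(r_2,r_1)$. Obtain $G_{\rm flip}$ from $G_{\rm same}$ by reversing one clique edge $\{u,v\}$ so as to create a directed cycle. Choose $u$ and $v$ different from the attachment vertex.

These three KGs lie in $\mathbb C_{n,3}$ and are pairwise non-isomorphic. They have the same numbers of entities, facts and relations, so they receive the same $N$. Viewed as entity sequences, their walks have the same laws. We couple the three runs by using identical walks.

Let $t$ be the tip of the first arm, and score the link $(h,r,t)$. Suppose the model approximates the indicator of $G_{\rm same}$.

**Step 1: the walk count is large.** Every neighbor of $u$ or $v$ has degree at least $c-1$. For each of the three start rules and each time, a walk is therefore at $u$ or $v$ with probability $O(1/n)$. Each step traverses $\{u,v\}$ with probability $O(n^{-2})$, and this includes the first step of a relation walk.

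The runs on $G_{\rm same}$ and $G_{\rm flip}$ agree unless this edge is traversed. Lemma A.1 gives $1/9\le O(N\ell I/n^2)$, so

$$N=\Omega\big(n^{2-\alpha}/\log n\big).\tag{1}$$

**Step 2: the arms are sampled almost equally.** Let $\tau$ exchange the arms and fix all other entities. It preserves the law of each kind of walk. For a given round, let $w(\eta)$ be the number of sampled copies of a walk $\eta$, and put

$$\bar w(\eta)=\tfrac12\big(w(\eta)+w(\tau\eta)\big).$$

If $\tau\eta=\eta$, then $\bar w(\eta)=w(\eta)$. Otherwise $\eta$ contains an arm entity other than $h$. Such a walk cannot reach the clique. It visits $h$ at most once, because it does not backtrack. An entity walk thus equals $\eta$ with probability at least $1/(4n)$. In particular, there are at most $4n$ such walks.

For these walks, $w(\eta)$ and $w(\tau\eta)$ are sums of independent indicators with the same mean, which is at least $N/(4n)$. Set $\delta=n^{-(1-\alpha)/3}$. By (1) and the Chernoff bound, with probability $1-o(1)$ all these counts in all rounds lie within a factor $1\pm\delta$ of their means. On this event, $w$ and $\bar w$ have the same support, on which

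$$|\ln w-\ln\bar w|\le3\delta.\tag{2}$$

**Step 3: equal sampling cannot separate the KGs.** Define the *symmetrized run* by counting each walk $\eta$ with weight $\bar w(\eta)$ in the consensus. The bound $M$ still applies.

In both $G_{\rm same}$ and $G_{\rm diff}$, applying $\tau$ and exchanging $r_1,r_2$ is an automorphism. It fixes the query and preserves $\bar w$. In each symmetrized run, $r_1$ and $r_2$ therefore have equal states after every round.

No walk contains two different marked facts, so every walk has the same record in both KGs. If the two symmetrized runs agree before a round, their processors receive identical inputs in that round. By induction, the two runs have the same output.

**Step 4: amplification.** On either KG, let $D_i$ be the largest difference between the states of the true and symmetrized runs after round $i$. Counting a walk with weight $w$ is the same as adding $\ln w$ to its confidences. By (2) and the first part of Lemma A.2,

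$$D_i\le D_{i-1}+LD_{i-1}+2M(LD_{i-1}+3\delta),\qquad D_0=0.$$

Thus $D_i+\delta\le10ML(D_{i-1}+\delta)$, and $D_I\le\delta(10ML)^I=\delta L^{O(I^2)}$. Apply Lemma A.1 to $G_{\rm same}$ and $G_{\rm diff}$. Step 3 and the Lipschitz bound on the head give

$$1/9\le\delta L^{O(I^2)}+o(1).$$

Hence $I^2=\Omega(\log_Ln)$.

With averaging, the confidences do not depend on the states. The recursion becomes $D_i\le(1+L)D_{i-1}+6M\delta$. Then $D_I\le\delta L^{O(I)}$, and $I=\Omega(\log_Ln)$. ∎

### A.3 Subcubic walks: proof of Proposition 4.3

**The KGs.** We adapt the lollipop graph (Brightwell and Winkler, 1990), adding leaves so that a non-backtracking walk can turn around on its handle. Fix $\beta$ with $\max(2,\alpha)<\beta<3$, and set

$$c=\lceil\ell^{1/\beta}\rceil,\qquad\lambda=\ell/c^2,\qquad\rho=(c/\lambda)^{1/12},\qquad k=\lceil\lambda\rho^6\rceil.$$

Then $c=o(n)$, $\lambda\ge1$, $\rho=n^{\Omega(1)}$ and $k/c=O(\rho^{-6})$.

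Take a clique on $c$ entities containing $p_0$, and attach a path $p_0p_1\cdots p_k$. For $1\le j<k$, attach a leaf $q_j$ to $p_j$. The skeleton has at most $2c$ vertices, maximum degree $c$, and $\Theta(c^2)$ arcs.

Place one fact of a single relation $r$ on every edge. Orient the clique arbitrarily and all other facts toward the clique. Call this KG $G$. Obtain $G'$ by reversing the fact on $\{p_{k-1},p_k\}$. Only $G'$ has a fact pointing into a leaf, so $G\not\simeq G'$. Choose $h$ and $t$ in the clique, different from $p_0$. Couple the runs by using the same walks and, if present, the same injected bits.

Give *level* $j$ to $p_j$ and $q_j$, and level 0 to the clique and to $r$. The level of a walk is the largest level it visits. For a site $s$, put $j(s)=\max(\lambda,\operatorname{level}(s))$.

**Lemma A.3.** *Consider a walk of length at most $\ell$ with any prescribed first arc.*

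1. *If that arc ends at level $j$, the walk subsequently reaches level at least $J$ with probability $O((j+\lambda)/J)$.*
2. *An entity $s$ of level at most $\lambda\rho$ is visited at most $\mu_s=O(\deg(s)\lambda\rho)$ times in expectation.*

*Proof.* Define a function on arcs by

$$g(p_{j-1}\to p_j)=j+3,\qquad g(p_{j+1}\to p_j)=j+1,$$

$$g(p_j\to q_j)=g(q_j\to p_j)=j+2.$$

Let $g=4/(c-1)$ on clique arcs entering $p_0$, and $g=0$ on the other clique arcs.

On these other clique arcs, $Tg\le\gamma:=4/((c-1)(c-2))$. On $p_1\to p_0$ and $p_{k-1}\to p_k$, we have $Tg<g$. Direct substitution gives $Tg=g$ on every remaining arc. Hence $Tg\le g+\gamma$ everywhere, and $\gamma\ell=O(\lambda)$.

If $e_i$ is the $i$-th arc of the walk, then $g(e_i)+\gamma(\ell-i)$ is a nonnegative supermartingale. An arc ending at level $j$ has $j\le g\le j+3$. The maximal inequality proves part 1.

For part 2, let $1\le j\le\lambda\rho$ and $g_j=\min(g,j+2)$. Concavity gives $Tg_j\le g_j+\gamma$, while $Tg_j=g_j-1$ on the arc $q_j\to p_j$. Telescoping shows that this arc is traversed $O(j+\lambda)$ times in expectation during $\ell+2$ steps.

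Every visit to $q_j$ is followed by that arc. Every arrival at $p_j$ either uses it or is followed by a visit to $q_j$ with probability $1/2$. Both entities therefore have $O(j+\lambda)$ expected visits.

Finally, a step after the first enters a given clique vertex from within the clique with conditional probability at most $1/(c-2)$. Of two successive arrivals at $p_0$, at least one comes from within the clique. So each clique vertex has $O(1+\ell/c)=O(c\lambda)$ expected visits. ∎

For each start rule, the first arc ends at level at most 1, except with probability $O(k/c)=O(\rho^{-6})$. Part 1 gives

$$\mathbb P(\text{a walk has level}\ge J)=O(\lambda/J)\qquad\text{for }\lambda\le J\le k.\tag{3}$$

If $N\le\rho^5$, the reversed fact is seen with probability $O(NI\rho^{-6})=o(1)$, contradicting Lemma A.1. Hence $N>\rho^5$.

**Lemma A.4.** *With probability $1-o(1)$, the following holds in every round, for every site $s$ and every $J=2^ij(s)\le\lambda\rho$ with integer $i\ge1$. The fraction of occurrences of $s$ that lie in walks of level at least $J$ is $O(2^{-i})$.*

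*Proof.* Let $s$ be an entity. Call a visit *remote* if its walk has level at least $J$. Note that $2^{-i}\ge1/\rho$.

*All visits.* The first arc of an entity walk equals any given arc with probability at least $1/(2c^2)$. Double stochasticity preserves this bound at later times. The expected number of visits to $s$ in a round is thus at least $N\deg(s)\lambda/2$.

*Remote visits.* At each time, a stationary walk is at $s$ with probability $O(\deg(s)/c^2)$. Given this, apply Lemma A.3(1) to its future and to its reversed past. The visit is remote with probability $O(j(s)/J)$. The expected number of remote visits of a stationary walk is therefore

$$O\big(\deg(s)\lambda2^{-i}\big).\tag{4}$$

The same bound holds for each kind of sampled walk:

- Relation walks are stationary.
- For query walks, and for entity walks that start in the clique, each possible second arc has probability $O(c^{-2})$. After deleting the first step, their laws are at most a constant times the stationary law. The deleted position adds at most one visit, and only if $s$ is in the clique, where $\deg(s)\lambda/\rho\ge1$.
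- Entity walks start outside the clique with probability $O(\rho^{-6})$. By Lemma A.3(2), this case contributes $O(\rho^{-6}\mu_s)$, which is within (4).

*Concentration.* Let $Y$ count the visits of one walk to $s$. Expand $Y^p$ over ordered visit times and apply the Markov property with Lemma A.3(2). This gives $\mathbb EY^p\le p!\,\mu_s^p$ for all integers $p\ge1$. Remote visits satisfy the same moment bound.

By Bernstein's inequality, each of the two totals over the $3N$ walks is within $O(\mu_s\sqrt N\ln n)$ of its mean, except with probability $2e^{-\ln^2n}$. Since $N>\rho^5$, this error is $o(N\deg(s)\lambda/\rho)$. The claimed fraction follows.

For $s=r$, every walk contributes exactly $\ell$ occurrences, so (3) and Hoeffding's inequality give the same conclusion. A union bound over the $O(n\log^2n)$ choices of round, site and $i$ completes the proof. ∎

**Bounding the influence.** Work on the event of Lemma A.4. Define

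$$\psi(s)=\min\Big(1,\sqrt{j(s)/(\lambda\rho)}\Big),\qquad\psi(\eta)=\max_{s\in\eta}\psi(s).$$

We claim that the mean of $\psi(\eta)$ over the occurrences of any visited site $s$ is $O(\psi(s))$. This is immediate if $\psi(s)=1$. Otherwise, group the walks by the largest $i\ge0$ for which $2^ij(s)$ is at most both $\lambda\rho$ and $\max(\lambda,\operatorname{level}(\eta))$. Walks in group $i$ have $\psi(\eta)\le2^{(i+1)/2}\psi(s)$. The mean is therefore at most

$$\psi(s)\sum_{i\ge0}2^{(i+1)/2}\,O(2^{-i})=O(\psi(s)).\tag{5}$$

Suppose that before some round, the states of every site $s$ in the two runs differ by at most $D\psi(s)$. Initially this holds with $D=0$.

A walk avoiding the reversed fact has the same record in both runs, so its outputs differ by at most $LD\psi(\eta)$. A walk using that fact has $\psi(\eta)=1$, and its outputs differ by at most $2M$. In both cases the difference is at most $(LD+2M)\psi(\eta)$.

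By (5) and the second part of Lemma A.2, the hypothesis holds after the round with $D$ replaced by

$$D+O(\Gamma)(LD+2M).$$

Here $\Gamma=(1+2M)e^{2M}$ for softmax, and $\Gamma=1$ for averaging. After $I$ rounds, $D\le M\cdot O(\Gamma L)^I$. Since $\psi(t)=\psi(r)=\rho^{-1/2}$, Lemma A.1 yields

$$1/9\le LM\cdot O(\Gamma L)^I\rho^{-1/2}+o(1).$$

For averaging, this gives $L^{O(I)}\ge n^{\Omega(1)}$. For softmax, taking logarithms gives $IM=\Omega(\log n)$. As $IM\le L^{5I}$, we obtain $I=\Omega(\log_L\log n)$. ∎

### A.4 Upper bounds: proof of Proposition 4.4

For parts 1 and 2, take $N=n^7$. A site has at most $Q=3N(\ell+1)=n^{O(1)}$ occurrences per round. An entity walk begins with any prescribed fact and direction with probability at least $1/(2mn^2)$. With probability $1-o(1)$, every fact therefore appears as a first step in both directions in each of our $O(\log n)$ rounds. We work on this event.

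Each round writes into fresh coordinates, called *registers*, and proposes zero elsewhere. If all occurrences of a site propose the same function of its state, the consensus returns that value. We call this a *local round*. Local rounds multiply a register by any $K\ge1$ in $\lceil\log_LK\rceil$ rounds. One register initially holds the constant 1.

We use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. In particular, every $[0,1]$-valued function of Boolean registers has a $[0,1]$-valued, 1-Lipschitz extension.

Suppose each site holds a Boolean vector, its *label*. The *token* of a fact is the ordered triple of the labels of its sites, together with their query flags.

**Lemma A.5.** *Every entity can obtain a Boolean encoding of the set of all tokens. This takes $O(1+\log_L\log n)$ rounds with softmax, and $O(1+\log_Ln)$ rounds with averaging.*

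*Proof.* Let $b_o\in\{0,1\}$ be any function of the record, the position and the Boolean registers along a walk. We first compute at each site the OR of $b_o$ over its occurrences.

With softmax, multiply the Boolean registers and the constant register by $K=\ln Q$. The possible scaled inputs, together with the zero vector, are pairwise at distance at least $K$. So $Kb_o$ extends to a 1-Lipschitz function that vanishes at zero. Use it as both proposal and confidence. The consensus is 0 if all $b_o$ vanish, and at least $K/2\ge1$ otherwise. A local round clips it at 1.

With averaging, propose $b_o$, multiply the result by $Q$, and clip at 1.

Apply this operation with one bit per possible token. Each site collects the tokens on its walks and those already stored at sites on its walks. After one operation, each relation knows its own tokens. Relations sharing an entity exchange their knowledge in two operations. The KG is connected and has at most $m$ relations, so $2m$ operations inform every entity. ∎

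Call the labels *distinct* if they are injective on entities and on relations. In that case, the tokens and the label of $t$ describe $(G,h,r,t)$ up to isomorphism. A 1-Lipschitz head then outputs $\varphi$ exactly.

Strings of $\lceil3\log_2n\rceil$ injected bits are distinct with probability $1-o(1)$. This proves the bound on $I_{\rm noise}$. The next lemma proves the rest of part 1.

**Lemma A.6.** *With probability $1-o(1)$, distinct labels can be computed from the walks alone. This takes $O(1+\sqrt{\log_Ln})$ rounds with softmax, and $O(1+\log_Ln)$ rounds with averaging.*

*Proof.* An entity occurrence has *type A* if it is the start of a first step, and *type B* if it is the end of one. A relation occurrence has type A or B if it is a first step taken forward or backward, respectively. In round one, let $A_s$ and $B_s$ count these occurrences of $s$, and let $C_s$ count all its occurrences. On our event, both types occur at every site in every round.

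*The ratios $A_s/B_s$ are distinct.* Let $s\ne s'$ be two entities or two relations. Choose possible first steps $e$ and $e'$ that give type A occurrences of $s$ and $s'$, respectively. We may generate the first step of an entity walk so that, with probability $1/(mn^2)$, a fair coin chooses between $e$ and $e'$. Except with exponentially small probability, there are at least $N/(2mn^2)$ such coins.

Condition on which walks use a coin and on all other first steps. Changing one coin from $e'$ to $e$ increases $A_s$ and decreases $A_{s'}$. It cannot increase $B_s$ or decrease $B_{s'}$, since there are no loops. So at most one value of the number of coins showing $e$ makes the two ratios equal with all four counts positive. That value has probability $O(n/\sqrt N)=O(n^{-5/2})$. A union bound over the $O(n^2)$ pairs proves the claim.

*Encoding the ratios.* Round one computes $A_s/C_s$ and $B_s/C_s$ by averaging indicators. For all integers $1\le p,q\le Q$, a local round computes the 2-Lipschitz function

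$$u_{p,q}=\Big|\frac qQ\cdot\frac{A_s}{C_s}-\frac pQ\cdot\frac{B_s}{C_s}\Big|\in[0,1].$$

It is zero if $A_s/B_s=p/q$, and at least $Q^{-2}$ otherwise. It remains to raise every nonzero value to 1 while keeping zero fixed, because the resulting bits determine $A_s/B_s$. With averaging, multiply by $Q^2$ and clip.

*A softmax amplifier.* Use local rounds to build the constant

$$K=L^{\lceil\sqrt{\log_Ln}\,\rceil}.$$

Since $\ln K\ge\sqrt{\ln n\ln2}$, we have $K\ge\lceil\ln Q\rceil$. Let $u\in[0,1]$ be a register to be amplified. For each integer $i$ with $|i|\le\lceil\ln Q\rceil$, use two fresh coordinates:

- Type A occurrences propose $K$ in both, with confidences $i+u$ and $i$.
- All other occurrences propose 0 with confidence 0.

The number $i$ is obtained as $i/K$ times the register holding $K$. These maps are thus 2-Lipschitz and vanish at zero.

Let $\theta$ be the logarithm of the ratio of type A occurrences to other occurrences of the site in this round. Then $|\theta|\le\ln Q$. Writing $\sigma$ for the logistic function, the two coordinates receive $K\sigma(\theta+i+u)$ and $K\sigma(\theta+i)$. A 2-Lipschitz local round computes

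$$u'=\min\Big(1,\ \max_i\big[K\sigma(\theta+i+u)-K\sigma(\theta+i)\big]\Big).$$

If $u=0$, then $u'=0$. For $i=\lfloor-\theta\rfloor$, both arguments of $\sigma$ lie in $[-1,1]$, where $\sigma'>1/6$. Hence $u'\ge\min(1,Ku/6)$. Repeating this $O(1+\log_KQ)=O(1+\sqrt{\log_Ln})$ times raises every nonzero $u_{p,q}$ to 1. ∎

For part 2, we show that long records rarely repeat.

**Lemma A.7.** *If the skeleton has a vertex of degree at least 3, then under each start rule every record has probability at most $2^{2-\ell/(2n)}$.*

*Proof.* Call a step after the first *free* if it leaves a vertex of degree at least 3. Call a step *returning* if it ends at a previously visited vertex. Deleting the vertices of degree at least 3 leaves a union of paths, which we call *threads*.

Cut the walk just before each free step. A piece that starts with a free step into a thread of $b$ vertices visits the whole thread, unless the walk ends first, and has at most $2b$ steps. A piece that starts with a free step to a vertex of degree at least 3 has one step. The initial piece has at most $2n$ steps.

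Consider the pieces whose free step is not returning. They enter different threads or different vertices of degree at least 3, so their total length is at most $2n$. Every other piece has length at most $2n$. Each walk therefore has at least $\ell/(2n)-2$ free returning steps.

Fix a record $z$. Let $Z_i$ be zero if the first $i$ steps disagree with $z$. Otherwise let $Z_i=2^{b_i}$, where $b_i$ counts the free returning steps so far. When $z$ prescribes a returning step, it specifies a single vertex, and a free step chooses that vertex with probability at most $1/2$. Thus $Z_i$ is a supermartingale with $Z_1\le1$. It follows that $\mathbb P(z)\,2^{\ell/(2n)-2}\le\mathbb EZ_\ell\le1$. ∎

*Proof of part 2.* Use one OR operation to label each site with the set of pairs (record, position) of its occurrences in one round. Then apply Lemma A.5. We show that the result determines $(G,h,r,t)$ up to isomorphism with probability $1-o(1)$.

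*Case 1: some degree is at least 3.* By Lemma A.7 and $\alpha>1$, the $3N$ records of the labelling round are pairwise different with probability $1-o(1)$. The labels are then nonempty and disjoint, so the tokens describe the KG.

*Case 2: the skeleton is a path or a cycle.* Every $2n$ consecutive steps traverse every edge, and an edge carries at most $2m$ facts. With probability $1-o(1)$, every sampled walk traverses every fact. Any pair in the label of $t$ then describes $(G,h,r,t)$.

The head can tell the cases apart. It tests whether different entity labels in the tokens are disjoint and some label has at least three neighboring labels. Case 1 passes this test.

In Case 2, suppose different labels are disjoint, and let $u,v$ have the same label. Two walks with the same record then contain $u$ and $v$ at the same position. Each neighbor of $u$ appears next to $u$ in the first walk, and the second walk has a neighbor of $v$ at that position. The labels of these neighbors intersect, so they are equal. Each label thus has at most two neighboring labels, and the test fails. ∎

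Part 3 uses the covering argument of Kim et al. (2026) with a polynomial hitting bound. The bound follows from the standard comparison of a Markov chain with its symmetrization, and we include the proof for completeness.

**Lemma A.8.** *From any arc, the expected time to reach either orientation of a given skeleton edge is at most $4n^3$.*

*Proof.* Let $H(e)$ be this expectation from the arc $e$. Any two edges are the end edges of some simple path. So $e$ is linked to a target arc, forward or backward, by at most $n$ transitions through distinct vertices. Accessibility is symmetric in a finite doubly stochastic chain, so $H$ is finite.

Let $\mathcal E_v$ be the sum of $T(e,e')(H(e)-H(e'))^2$ over the transitions through a vertex $v$. We have $H=0$ on the target and $H-TH=1$ elsewhere. Double stochasticity gives

$$\sum_v\mathcal E_v=2\sum_eH(e)\big(H(e)-TH(e)\big)=2\sum_eH(e)\le2n^2\max H.$$

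Every transition through $v$ satisfies $(H(e)-H(e'))^2\le2\mathcal E_v$. This is immediate if $\Delta=\deg(v)\le2$.

For $\Delta\ge3$, the transitions through $v$ form $K_{\Delta,\Delta}$ minus a perfect matching, which is connected and edge-transitive. Foster's theorem says that, in a connected graph with unit conductances, the effective resistances of the edges sum to the number of vertices minus one. Each edge here thus has resistance $(2\Delta-1)/(\Delta(\Delta-1))<2/(\Delta-1)$. A squared potential difference is at most the resistance times the energy, and the energy is $(\Delta-1)\mathcal E_v$. This proves the inequality.

Cauchy–Schwarz along the linking transitions now gives $(\max H)^2\le2n\sum_v\mathcal E_v\le4n^3\max H$. ∎

*Proof of part 3.* Take $N=1$. After the first step, each block of $8n^3+1$ steps traverses a given fact with conditional probability at least $1/(4m)$, by Lemma A.8 and Markov's inequality. Since $\alpha>3$, all three walks traverse all facts with probability $1-o(1)$.

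Each record then describes the KG and the query. At every occurrence of an entity $v$, the processor proposes $\varphi(G)(h,r,v)$ with confidence zero. This map does not depend on the states and is bounded by 1. All proposals for $v$ agree, so the consensus returns their common value and the head outputs it. ∎
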